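\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{The query complexity of multivariate trace estimation\\ from state preparation circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many calls to matrix state preparation circuits are needed to estimate the trace of a matrix product. Let $A_1,\dots,A_m$ be $n\times n$ matrices of spectral norm at most one, where $m\ge3$ is fixed. Put $k=\lceil m/2\rceil$ and $\beta=2^{k-1}/(2^k-1)$. We prove that $\Theta(n^{2-2\beta}\epsilon^{-\beta}+\epsilon^{-1})$ calls are necessary and sufficient for estimating $\frac1n\Tr(A_1\cdots A_m)$ to additive error $\epsilon$, for all $n$ and all sufficiently small $\epsilon$. The algorithm of Mor Yosef, Ubaru, Horesh and Avron uses $O(n^{k-1}/\epsilon)$ calls, and conversion to block encodings gives $\widetilde O(n/\epsilon)$. Our bound is sublinear in $n$ for every $m$. The algorithm stores partial products in coherent states. The lower bound follows the evolution of a purified Gaussian input.
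\end{abstract}

\section{Introduction}

This paper is about estimating the multivariate trace $\Tr(A_1\cdots A_m)$ on a quantum computer. Matrix moments and polynomial spectral sums are special cases. We use the state preparation input model of Mor Yosef, Ubaru, Horesh and Avron~\cite{MUHA}, in which a matrix is supplied as a circuit that writes its normalized entries into amplitudes.

The main theorem of~\cite{MUHA} constructs, for even $m$, two states with overlap $\Tr(A_1\cdots A_m)/\prod_j\|A_j\|_F$. The cost of the resulting estimator is proportional to the product of the Frobenius norms. For unitary matrices that product is $n^{m/2}$. We show that almost all of this cost can be removed, and we determine how much must remain.

\subsection{Contributions}

Throughout the paper $m\ge3$ and
\[
k=\lceil m/2\rceil,\qquad \beta=\frac{2^{k-1}}{2^k-1},\qquad\text{so that}\qquad 1/\beta=2-2^{1-k}.
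\]
Let $Q_m(n,\epsilon)$ be the number of calls to the input circuits needed to estimate $\frac1n\Tr(A_1\cdots A_m)$ within $\epsilon$, with probability $2/3$, when all $\|A_j\|\le1$. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that for fixed $m$, all $n$ and all $0<\epsilon\le\epsilon_m$,
\begin{equation}\label{eq:main}
Q_m(n,\epsilon)=\Theta\left(n^{1-\frac1{2^k-1}}\,\epsilon^{-\frac{2^{k-1}}{2^k-1}}+\epsilon^{-1}\right).
\end{equation}
There are no logarithmic factors. Table~\ref{tab} compares this with earlier methods. The upper bound also covers rectangular matrices and takes advantage of small Frobenius norms. It is polynomial in the number of matrices: it never exceeds $O(m^3(n/\sqrt\epsilon+1/\epsilon))$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & $m=3,4$ & $m=5,6$ & $m=7,8$\\ \hline\hline
Overlap estimation \cite{MUHA} & $n/\epsilon$ & $n^2/\epsilon$ & $n^3/\epsilon$\\ \hline
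Block encodings \cite{MA,GSLW}, up to logarithms & $n/\epsilon$ & $n/\epsilon$ & $n/\epsilon$\\ \hline
This paper, upper and lower bound & $n^{2/3}\epsilon^{-2/3}$ & $n^{6/7}\epsilon^{-4/7}$ & $n^{14/15}\epsilon^{-8/15}$\\ \hline
\end{tabular}
\caption{\label{tab}Calls to the input circuits for $\epsilon\ge n^{-2}$. For smaller $\epsilon$ the optimum is $\Theta(1/\epsilon)$.}
\end{table}

Our results count calls to the input circuits. We do not bound the other gates or the memory, and our circuits are not shallow as those of~\cite{MUHA} are.

\subsection{Related work}

Lin and Shang~\cite{LS} recently gave a tensor network derivation and a distributed implementation of the overlap construction. Their normalization is again $\prod_j\|A_j\|_F$. Mor Yosef and Avron~\cite{MA} convert state preparation circuits into block encodings. A scale of $\sqrt n\|A\|_F\le n$ is attainable, so singular value amplification~\cite{GSLW} followed by amplitude estimation gives $\widetilde O(n/\epsilon)$ calls. This is the best bound for $Q_m$ that we know how to obtain from earlier work.

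For constant $\epsilon$, Eq.~\eqref{eq:main} equals the complexity of finding a $k$-collision in a random function with range of size $n^2$, determined by Liu and Zhandry~\cite{LZ}; see also~\cite{BHT,HSTX}. The use of a sequence of shrinking tables, and the recursion for their sizes, come from those works. Related tight bounds for decision problems were obtained in~\cite{Bel26,AKV,KMSS}. These results concern oracles for classical strings, and we know of no reduction between them and our problem.

Our algorithm uses the relative $\gamma_2$-norm of Belovs~\cite{Bel15} and the catalyst construction of Belovs and Yolcu~\cite{BY}. Its tables are the Fourier feature maps of the Gaussian kernel~\cite{RR}. The lower bound purifies a random input and tracks what the algorithm records in it, following Zhandry~\cite{Zha} and~\cite{LZ}. Reducing a distinguishing problem to a correlation with one polynomial by Gaussian interpolation is in the spirit of Bansal and Sinha~\cite{BS}.

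\section{Preliminaries}

\subsection{Linear algebra notation}

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $A^*$ for the adjoint, and $\ip AB=\Tr(A^*B)$. Dimensions are powers of two. An index $e=(a,b)$ denotes a matrix entry.

A \emph{Gaussian matrix} $G$ is a real $n\times n$ matrix with independent $N(0,1/n)$ entries. It satisfies $\Pr(\|G\|>2+t)\le e^{-nt^2/2}$~\cite{DS}. A smooth function $F$ of independent Gaussian matrices satisfies the Poincar\'e inequality $\operatorname{Var}F\le n^{-1}\E\|\nabla F\|_F^2$.

\subsection{Matrices and quantum states}

A \emph{state preparation circuit} for $A\neq0$ is a unitary $\U$ with $\U\ket0=\vc(A)/\|A\|_F$. The input consists of such circuits $\U_1,\dots,\U_m$ and the numbers $\|A_j\|_F$. A \emph{query} is one controlled application of one of $\U_j,\U_j^*,\U_j^\T,\overline{\U_j}$. These are the ways in which~\cite{MUHA} uses its input circuits.

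\subsection{Preparing states from their overlaps}

Fix a finite set $\mathcal X$ of inputs, all having the same list of Frobenius norms. For $x\in\mathcal X$ let
\[
O_x=\bigoplus_{j=1}^m\begin{pmatrix}0&\U_j(x)^*\\ \U_j(x)&0\end{pmatrix}.
\]
This is a Hermitian unitary, and $2m$ queries implement it. We also write $O_x$ for $O_x\otimes I$.

\begin{defn}[\cite{Bel15}]
The \emph{cost} of a kernel $Z:\mathcal X^2\to\mathbb C$ is the infimum of $\max_y\|u_y\|\cdot\max_x\|v_x\|$ over all representations $Z(y,x)=\ip{u_y}{(O_x-O_y)v_x}$.
\end{defn}

We use three rules. Cost is subadditive, by rescaling and taking direct sums. The \emph{mirror image} $\overline{Z(x,y)}$ has the same cost as $Z$, by exchanging $u$ and $v$. Multiplying $Z$ entrywise by a positive semidefinite kernel with diagonal at most $d$ multiplies its cost by at most $d$, by taking tensor products.

\begin{prop}[\cite{Bel15,BY}]\label{prop:prep}
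Let $\tau_x$ be unit vectors with $\cost(1-\ip{\tau_y}{\tau_x})<W$. Then $N$ applications of $O_x$ suffice to prepare $\tau_x$ within distance $2\sqrt{W/N}$, for every $x\in\mathcal X$.
\end{prop}

\begin{proof}
Choose a representation with $\|u_x\|^2,\|v_x\|^2\le W$, in finite dimension, and put $w_x=\frac12\big((O_xu_x-v_x)\oplus(u_x+O_xv_x)\big)$. Then $\|w_x\|^2\le W$. Since the kernel equals its mirror image,
\[
\ip{w_y}{w_x}-\ip{O_yw_y}{O_xw_x}=\tfrac12\ip{u_y}{(O_x-O_y)v_x}+\tfrac12\ip{v_y}{(O_y-O_x)u_x}=1-\ip{\tau_y}{\tau_x}.
\]
Hence a single unitary maps $\ket0\oplus O_xw_x$ to $\tau_x\oplus w_x$ for all $x$. Start from $N^{-1/2}(\ket0^{\oplus N}\oplus w_x)$. In step $i$, apply $O_x$ to the last summand, and then this unitary to the $i$th and last summands. The result is $N^{-1/2}(\tau_x^{\oplus N}\oplus w_x)$. Omitting $w_x$ from the initial and final vectors introduces an error of at most $2\sqrt{W/N}$.
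\end{proof}

\section{Coherent tables of matrix products}

In this section and the next, the inputs in $\mathcal X$ encode real $n\times n$ matrices with $\|A_j\|\le1$ and $\|A_j\|_F^2\le r$. A \emph{product} means a nonempty product of input matrices and their transposes. It satisfies the same two bounds. We write $\Delta_j=A_j(x)-A_j(y)$.

\begin{defn}
Let $P$ be a product, $d>0$, and let $z$ be an $n\times n$ matrix of independent $N(0,1)$ variables. The \emph{table of size $d$} for $P$ is the unit vector $\psi_x(z)=\exp(i\sqrt{d/r}\,\ip z{P(x)})$ in $L^2(z)$. Its kernel is
\[
K_{P,d}(y,x)=\ip{\psi_y}{\psi_x}=\exp\Big(-\frac d{2r}\|P(x)-P(y)\|_F^2\Big).
\]
\end{defn}

A table allows us to replace $P(x)$ by a noisy version of $P(y)$ inside a kernel.

\begin{lem}\label{lem:table}
Let $P$ and $R$ be products. The kernel $r^{-1}\Tr(\Delta_jR(y))$ has cost at most $1$. The kernels
\[
r^{-1}\Tr\big(P(x)\Delta_jR(y)\big)K_{P,d}\qquad\text{and}\qquad r^{-1}\Tr\big(R(y)\Delta_jP(x)\big)K_{P,d}
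\]
have cost at most $\sqrt{1+rn/d}$.
\end{lem}

\begin{proof}
There is a fixed basis vector $b_j$ that $O_x-O_y$ maps to $\vc(\Delta_j)/\|A_j\|_F$, located in a fixed block. For a matrix function $C(y,z)$, take $v_x=b_j\otimes\psi_x$, and take $u_y=r^{-1}\|A_j\|_F\vc(C^*)\psi_y$ in that block. This gives
\begin{equation}\label{eq:basic}
\cost\Big(r^{-1}\E_z\big[\Tr(\Delta_jC)\,\overline{\psi_y}\psi_x\big]\Big)\le\max_y\big(r^{-1}\E_z\|C\|_F^2\big)^{1/2}.
\end{equation}
The first claim is the case $\psi\equiv1$, $C=R(y)$. For the others, Gaussian integration by parts gives $\E_z[z\overline{\psi_y}\psi_x]=i\sqrt{d/r}\,(P(x)-P(y))K_{P,d}$. Therefore
\[
P(x)K_{P,d}=\E_z\big[\widehat P\,\overline{\psi_y}\psi_x\big],\qquad \widehat P=P(y)-i\sqrt{r/d}\,z.
\]
Apply Eq.~\eqref{eq:basic} with $C=R(y)\widehat P$ or $C=\widehat PR(y)$. In both cases $\E_z\|C\|_F^2\le r+(r/d)nr$.
\end{proof}

\section{Encoding multivariate traces in phases}

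Let $f(x)=r^{-1}\Tr(A_1\cdots A_m)$. By Cauchy--Schwarz, $|f|\le1$. Our goal is to prepare
\[
\phi_x=M^{-1/2}\sum_{t=0}^{M-1}e^{itf(x)}\ket t .
\]
Let $P_l=A_1\cdots A_l$ and $S_l=A_{m-l+1}\cdots A_m$, with $P_0=S_0=I$. The construction rests on the identity
\begin{equation}\label{eq:tele}
f(x)-f(y)=r^{-1}\sum_{j=1}^m\Tr\big(P_{j-1}(x)\,\Delta_j\,S_{m-j}(y)\big).
\end{equation}

\subsection{Warm-up: four matrices}

For $m=4$, every term of Eq.~\eqref{eq:tele} has at most one matrix on one side of $\Delta_j$. So tables for $A_1$ and $A_4$ suffice. As we show next, tables of size $d\le rn$ for these matrices cost $O(d)$, and then $\phi_x$ costs $O(M\sqrt{rn/d})$. For $r=n$ and $M\le n^2$, balancing the two gives $(nM)^{2/3}$. For longer products we use each table to build the next one.

\subsection{The general construction}

\begin{thm}\label{thm:encode}
There are unit vectors $\zeta_x$ such that $\zeta_x\otimes\phi_x$ can be prepared within distance $1/100$, for all $x\in\mathcal X$, using $O(m^3((rn)^{1-\beta}M^\beta+M))$ queries. The implied constant is absolute.
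\end{thm}

\begin{proof}
Put
\[
\delta=\min\{1,(M/(rn))^\beta\},\qquad d_l=rn\,\delta^{2-2^{1-l}},\qquad c_l=\sqrt2\,\delta^{-(1-2^{-l})}.
\]
Then $1\le c_0\le c_1\le\cdots$, $\sqrt{1+rn/d_l}\le c_l$, and $d_lc_{l-1}=\sqrt2\,rn\delta$. Let $\zeta_x$ be the tensor product of the tables of size $d_l$ for $P_l$ and $S_l$, $1\le l\le k-1$. Let $K_l=\prod_{i=1}^lK_{P_i,d_i}K_{S_i,d_i}$, with $K_0=1$. By Proposition~\ref{prop:prep}, we need to bound the cost of
\[
1-K_{k-1}\ip{\phi_y}{\phi_x}=\sum_{l=1}^{k-1}(K_{l-1}-K_l)+K_{k-1}\big(1-\ip{\phi_y}{\phi_x}\big).
\]

\emph{Building the tables.} Let $D_l=\frac1{2r}(\|P_l(x)-P_l(y)\|_F^2+\|S_l(x)-S_l(y)\|_F^2)$. Then
\[
K_{l-1}-K_l=D_lK_{l-1}\int_0^{d_l}e^{-sD_l}\,ds,
\]
and the integral is a positive semidefinite kernel with diagonal $d_l$. For any product $P$, the kernel $-\|P(x)-P(y)\|_F^2$ is the sum of $\Tr((P(x)-P(y))P(y)^\T)$ and its mirror image. Expand
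\begin{align*}
P_l(x)-P_l(y)&=\sum_{j\le l}P_{j-1}(x)\,\Delta_j\,A_{j+1}(y)\cdots A_l(y),\\
S_l(x)-S_l(y)&=\sum_{j>m-l}A_{m-l+1}(y)\cdots A_{j-1}(y)\,\Delta_j\,S_{m-j}(x).
\end{align*}
Every prefix or suffix evaluated at $x$ on the right has length at most $l-1$. So it is the identity, or its table kernel is a factor of $K_{l-1}$. Lemma~\ref{lem:table} gives $\cost(D_lK_{l-1})\le2lc_{l-1}$. Hence $\cost(K_{l-1}-K_l)\le2\sqrt2\,l\,rn\delta$.

\emph{Writing the phase.} We have
\[
1-\ip{\phi_y}{\phi_x}=-i\big(f(x)-f(y)\big)\cdot\frac1M\sum_{t=0}^{M-1}\int_0^te^{is(f(x)-f(y))}\,ds,
\]
and the last factor is positive semidefinite with diagonal at most $M$. Multiply Eq.~\eqref{eq:tele} by $K_{k-1}$. Lemma~\ref{lem:table} applies to the terms with $j\le k$. For $j>k$ we have $m-j\le k-1$, so it applies to their mirror images. This part therefore costs at most $mMc_{k-1}$. If $\delta=1$, then $Mc_{k-1}=\sqrt2M$. Otherwise $M=d_k$, and $Mc_{k-1}=\sqrt2\,rn\delta$.

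The total cost is $O(m^2(rn\delta+M))$, and each application of $O_x$ takes $2m$ queries.
\end{proof}

\section{Estimating multivariate traces}

\subsection{The estimator}

\begin{thm}\label{thm:upper}
Let $A_1,\dots,A_m$ be complex matrices of compatible dimensions, all at most $n$, with $\|A_j\|\le1$ and $\|A_j\|_F^2\le r$. For $0<\epsilon\le1$, one can estimate $r^{-1}\Tr(A_1\cdots A_m)$ within $\epsilon$, with probability $2/3$, using
\[
O\Big(m^3\big((rn)^{1-\beta}\epsilon^{-\beta}+\epsilon^{-1}\big)\Big)
\]
queries. Taking $r=n$ gives the upper bound in Eq.~\eqref{eq:main}.
\end{thm}

\begin{proof}
Pad the matrices with zeros to size $n\times n$. Suppose first that they are real. For $M=O(1/\epsilon)$, a Fourier measurement of $\phi_x$ returns $f(x)$ within $\epsilon/8$ with probability $0.99$ (phase estimation). The number of queries in Theorem~\ref{thm:encode} does not depend on $\mathcal X$, and the admissible tuples of unitaries form a compact set. Take $\mathcal X$ to be a net so fine that moving an input to the net changes the final state by at most $1/100$ and changes $f$ by at most $\epsilon/8$. We obtain error $\epsilon/4$ with probability at least $0.9$ on every input.

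For complex $A$, the real matrix $\left(\begin{smallmatrix}\re A&-\im A\\ \im A&\re A\end{smallmatrix}\right)$ is conjugate to $A\oplus\overline A$ by a fixed unitary. So it has a state preparation circuit making one query each to $\U$ and $\overline\U$. This substitution doubles $n$ and $r$, and turns $f$ into $\re f$. Replacing $A_1$ by $-iA_1$ gives $\im f$.
\end{proof}

The same bound, with $m=\max(3,\deg p)$, holds for the spectral sum $\frac1n\Tr p(A)$ of a fixed polynomial $p$: pad each monomial with identities and take $r=n$.

\subsection{Gaussian inputs}

We now prepare the lower bound. From here on, implied constants, including those in $\lesssim$, may depend on $m$. Appending an identity matrix shows that $Q_{2k}\ge Q_{2k-1}$, so we assume $m=2k-1$.

For a real $n\times n$ matrix $X$, let $\lambda=\|X\|_F/\sqrt n$ and
\[
A(X)=\frac12\begin{pmatrix}\frac{\sin\lambda}\lambda X&\cos\lambda\,I\\0&0\end{pmatrix},\qquad
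\ket X=\frac1{\sqrt n}\vc\begin{pmatrix}X&0\\0&0\end{pmatrix},\qquad
\ket\bot=\frac1{\sqrt n}\vc\begin{pmatrix}0&I\\0&0\end{pmatrix}.
\]
Then $\|A(X)\|_F=\sqrt n/2$ for every $X$, and $\|A(X)\|\le1$ if $\|X\|\le1$. Fix a real unitary $\U_\bot$ that prepares $\ket\bot$. The real unitary $\exp(\ket X\bra\bot-\ket\bot\bra X)\,\U_\bot$ is a state preparation circuit for $A(X)$. Moreover,
\begin{equation}\label{eq:embed}
\frac1{2n}\Tr\big(A(X_1)\cdots A(X_m)\big)=2^{-m-1}\prod_j\frac{\sin\lambda_j}{\lambda_j}\cdot\frac1n\Tr(X_1\cdots X_m).
\end{equation}

Let $G=(G_1,\dots,G_m)$ be independent Gaussian matrices, and let $X_j=\kappa(Y_j+G_j)$ with $Y_j$ and $0<\kappa\le1$ fixed. Up to fixed unitaries, a query then runs for unit time a Hamiltonian of the form
\begin{equation}\label{eq:H}
H=H_0+\frac{ic}{\sqrt n}\sum_eG_{j,e}\,\Pi\otimes\big(\ket e\bra\bot-\ket\bot\bra e\big).
\end{equation}
Here $c\in[-1,1]$, $\Pi$ is a projector, the vectors $\ket e,\ket\bot$ are orthonormal, and all of these and $H_0$ are independent of $G$. An \emph{evolution of duration $T$} alternates $G$-independent unitaries with such Hamiltonians, run for total time $T$. We regard its state, a function of $G$, as a vector in $L^2(G)$ tensored with the workspace. Put
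\[
h=\Tr(G_1\cdots G_m),\qquad \Xi_s=e^{ish}\ket0 .
\]
Note that $\E h=0$ and $\E h^2=1$. The next proposition is proved in the appendix.

\begin{prop}\label{prop:key}
There is an operator $B$ on $L^2(G)$ with $B+B^*=h$ and the following properties. Let $1\le T\le n^2$, $\delta=T/n^2$ and $0\le s\le T/n$.
\begin{enumerate}
\item[(a)] If $\Psi$ is obtained from $\Xi_0$, and $\Xi$ from $\Xi_s$, by evolutions of duration at most $T$, then $|\ip\Xi{B\Psi}|\lesssim n\delta^{1/\beta}$.
\item[(b)] $\|(B-is)\Xi_s\|\lesssim1+s\sqrt\delta$.
\end{enumerate}
\end{prop}

Let $p(G)=\|\Pi'\Psi(G)\|^2$ be an acceptance probability, and take $\Xi=(2\Pi'-I)\Psi$. Then $2\E[hp]=\ip\Xi{h\Psi}=2\re\ip\Xi{B\Psi}$, so $|\E[hp]|\lesssim n\delta^{1/\beta}$. More generally, for fixed real matrices $M_0,\dots,M_{m-1}$,
\begin{equation}\label{eq:corr}
\big|\E\big[\Tr(M_0G_1M_1\cdots M_{m-1}G_m)\,p\big]\big|\lesssim n\delta^{1/\beta}\prod_j\|M_j\|.
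\end{equation}
Indeed, for orthogonal $M_j$, the substitution $G_j'=M_{j-1}G_j$ preserves both the distribution and the form of Eq.~\eqref{eq:H}. The general case follows since a real contraction is a convex combination of orthogonal matrices.

Gaussian inputs have normalized trace of order $1/n$. To treat larger errors we need a family of distributions along which the trace moves by a constant, and whose derivative is controlled by Eq.~\eqref{eq:corr}.

\begin{lem}\label{lem:interp}
There are random real matrices $Y_1^\theta,\dots,Y_m^\theta$ and $M_0^\theta,\dots,M_{m-1}^\theta$, $\theta\in\mathbb R$, with the following properties. They are quadratic polynomials, with bounded coefficients, in $O(1)$ Gaussian matrices independent of $G$ and their transposes. We have $\E\frac1n\Tr\prod_j(Y_j^\theta+G_j)=2\cos\theta$. For every bounded measurable $p$,
\begin{equation}\label{eq:interp}
\E p(Y^{\theta_1}+G)-\E p(Y^{\theta_0}+G)=n\int_{\theta_0}^{\theta_1}\E\big[\Tr(M_0^\theta G_1\cdots M_{m-1}^\theta G_m)\,p(Y^\theta+G)\big]\,d\theta .
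\end{equation}
\end{lem}

\begin{proof}
Let $Z_0,\dots,Z_{m-1}$ be independent $n\times n$ matrices of independent circular complex Gaussians of variance $1/n$, with indices modulo $m$. For $\omega\in\mathbb C^m$ put $Y_j(\omega)=2\re(\omega_j\overline{Z_{j-1}}Z_j^\T)$. Given real matrices $\xi_1,\dots,\xi_m$, put $\eta_j=i\xi_j/n$. Let $D(\omega)$ be the block matrix with diagonal blocks $I$, blocks $D_{j-1,j}=-\omega_j\eta_j$ and $D_{j,j-1}=-\overline{\omega_j}\eta_j^\T$, and zeros elsewhere. Its Hermitian part is $I$, so its principal submatrices are invertible. Gaussian integration over each of the $n$ columns gives
\begin{equation}\label{eq:wishart}
\E e^{i\ip\xi{Y(\omega)}}=(\det D)^{-n},\qquad \E\big[Z_sZ_s^*e^{i\ip\xi{Y(\omega)}}\big]=(D^{-1})_{ss}(\det D)^{-n}.
\end{equation}

Let $\omega^{(0)}=(e^{i\theta},1,\dots,1)$. For $1\le s\le m-1$, let $\omega^{(s)}$ be the indicator vector of $\{j:2\le j\le s\}$. Define $Y^\theta=\sum_{s=0}^{m-1}Y(\omega^{(s)})$, using an independent copy of $Z$ in each summand. Let $W_s$ be the matrix $Z_sZ_s^*$ of the $s$th copy, and let $R_s=(D(\omega^{(s)})^{-1})_{ss}$.

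Write $D=D(\omega^{(0)})$, and let $E_s$ be its principal submatrix on blocks $1,\dots,s$. For $1\le s\le m-1$ this matrix is block tridiagonal, symmetric and independent of $\theta$, and $R_s=(E_s^{-1})_{ss}=R_s^\T$. Block inversion gives $(E_s^{-1})_{1s}=(E_{s-1}^{-1})_{1,s-1}\eta_sR_s$. Hence the Schur complement of $E_{m-1}$ in $D$ is
\[
R_0^{-1}=C-e^{i\theta}\Gamma-e^{-i\theta}\Gamma^\T,\qquad\Gamma=\eta_1R_1\eta_2\cdots R_{m-1}\eta_m,
\]
where $C$ does not depend on $\theta$. It follows that
\[
\partial_\theta(\det D)^{-n}=n\Tr\big((ie^{i\theta}R_0-ie^{-i\theta}R_0^\T)\Gamma\big)(\det D)^{-n}.
\]
Put $M_0^\theta=ie^{i\theta}W_0-ie^{-i\theta}W_0^\T$ and $M_s^\theta=\frac12(W_s+W_s^\T)$ for $s\ge1$. These are real, since $W_s^\T=\overline{W_s}$. By Eq.~\eqref{eq:wishart} and the independence of the copies,
\[
\partial_\theta\E e^{i\ip\xi{Y^\theta}}=n\,\E\big[\Tr(M_0^\theta\eta_1M_1^\theta\cdots M_{m-1}^\theta\eta_m)\,e^{i\ip\xi{Y^\theta}}\big].
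\]
Since $\E[G_je^{i\ip{\xi_j}{G_j}}]=\eta_j\E e^{i\ip{\xi_j}{G_j}}$, this proves Eq.~\eqref{eq:interp} for $p=e^{i\ip\xi\cdot}$. Both sides of Eq.~\eqref{eq:interp} integrate $p$ against finite signed measures. These have the same Fourier transform, so they are equal.

For the mean, expand the product. A term containing some $G_j$ has mean zero. So does a term that takes two cyclically adjacent factors from different copies, since some $Z$ then appears exactly once. Only copy $0$ has $\omega_1\ne0$. For this copy, $\E Z^*Z=\E Z^\T\overline Z=I$ and $\E Z^\T Z=0$ leave $e^{i\theta}+e^{-i\theta}$.
\end{proof}

\subsection{The estimator is optimal}

\begin{thm}\label{thm:lower}
For every $m\ge3$ there is $\epsilon_m>0$ such that $Q_m(n,\epsilon)\gtrsim n^{2-2\beta}\epsilon^{-\beta}+\epsilon^{-1}$ for all $n$ and all $0<\epsilon\le\epsilon_m$.
\end{thm}

\begin{proof}
Take all $A_j=I$, and compare with the input in which $A_1$ and $\U_1$ are multiplied by $e^{3i\epsilon}$. The answers differ by more than $2\epsilon$, while a query increases the distance between the two states by at most $3\epsilon$. Thus $Q_m\gtrsim1/\epsilon$. This proves the theorem for bounded $n$ and for $\epsilon\le n^{-2}$.

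Now let $n$ be large and $\epsilon\ge n^{-2}$. Consider an estimator in dimension $2n$ with success probability amplified to $0.99$. Let $T$ be a sufficiently large constant multiple of its number of queries, and let $\delta=T/n^2$. It suffices to prove
\begin{equation}\label{eq:goal}
n^2\epsilon\,\delta^{1/\beta}\gtrsim1.
\end{equation}
We may assume that $\delta$ is below a small constant. Fix $\kappa$ so small that, for each distribution used below, all $\|X_j\|\le1$ with probability $0.99$.

\emph{Case 1: $\epsilon\ge1/n$.} Let $X_j=\kappa(Y_j^\theta+G_j)$, and let $p$ be the probability that the output has positive real part. The variable $\frac1n\Tr\prod_j(Y_j^\theta+G_j)$ has mean $2\cos\theta$. Its gradient in each underlying Gaussian matrix is $1/n$ times a matrix polynomial, so its variance is $O(n^{-2})$ by the Poincar\'e inequality. Take $\theta_0=\pi/2-C\epsilon$ and $\theta_1=\pi/2+C\epsilon$, with $C$ large and then $\epsilon_m$ small. By Eq.~\eqref{eq:embed}, with probability $0.95$ the input is admissible and its normalized trace is above $\epsilon$ at $\theta_0$, and likewise below $-\epsilon$ at $\theta_1$. So the left side of Eq.~\eqref{eq:interp} has absolute value at least $1/2$. On the right side, condition on everything except $G$ and apply Eq.~\eqref{eq:corr}. This bounds it by $O(n\cdot\epsilon\cdot n\delta^{1/\beta})$, which proves Eq.~\eqref{eq:goal}.

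\emph{Case 2: $n^{-2}\le\epsilon\le c/n$, for a small constant $c$.} Let $X_j=\kappa G_j$. With probability $0.98$, we have $|h|=O(1)$ and all $\lambda_j=\kappa+O(1/n)$. The value in Eq.~\eqref{eq:embed} is then $2^{-m-1}(\sin\kappa)^mh/n+O(n^{-2})$. Rescaling the output therefore gives a real number $\hat h$ with $|\hat h-h|\le C_1n\epsilon$ with probability $0.9$. Put $s=1/(10C_1n\epsilon)$. Since $Q_m\gtrsim1/\epsilon$, our choice of $T$ ensures $s\le T/n$.

Run the estimator coherently, multiply by $e^{is\hat h}$, and run it backwards. The resulting state $\Psi$ satisfies
\[
\re\ip{\Xi_s}\Psi=\E\cos(s(\hat h-h))\ge0.9\cos(0.1)-0.1>1/2 .
\]
Proposition~\ref{prop:key}(b) and $B^*=h-B$ give $\|(B^*+is)\Xi_s\|\lesssim1+s\sqrt\delta$. Together with part (a),
\[
s/2\le|\ip{\Xi_s}{B\Psi}|+O(1+s\sqrt\delta)\lesssim n\delta^{1/\beta}+1+s\sqrt\delta .
\]
As $s$ is large and $\delta$ is small, $s\lesssim n\delta^{1/\beta}$. This is Eq.~\eqref{eq:goal}.

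The range $c/n<\epsilon<1/n$ follows from Case 1 by monotonicity in $\epsilon$.
\end{proof}

\section{Conclusions}

For every fixed number of matrices, we have determined the query complexity of normalized multivariate trace estimation in the state preparation model, in both the dimension and the accuracy. We leave two questions open.
\begin{itemize}
\item \textbf{Gates and memory.} Can the query savings be obtained with a comparable number of elementary gates, or with few qubits?
\item \textbf{Small Frobenius norms.} We proved Theorem~\ref{thm:upper} optimal for $r=n$. It is not optimal for all $r$: when $r$ is bounded and $m$ is even, the estimator of~\cite{MUHA} does not depend on $n$. The intermediate range is open.
\end{itemize}

\appendix
\section*{Appendix}

The appendix proves Proposition~\ref{prop:key}. Appendix~\ref{app:ladder} splits each $G_j$ into an annihilator and a creator, and sets up a calculus for their products. Appendix~\ref{app:bounds} bounds these products on the states that an algorithm can reach. Appendix~\ref{app:B} constructs $B$.

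\section{Ladder operators and diagrams}\label{app:ladder}

\subsection{Clipped ladder operators}

On $L^2(G)$ define the commuting self-adjoint \emph{momenta} $V_{j,e}=i(G_{j,e}-\frac2n\partial_{j,e})$. After vectors are multiplied by the square root of the Gaussian density, $V_{j,e}$ becomes $-\frac{2i}n\partial_{j,e}$. All states below become Schwartz functions, and all our polynomial operators and smooth functions of $V$ preserve that space. Adjoints are understood on it. We have
\[
[G_{j,e},F(V_j)]=\tfrac{2i}n(\partial_eF)(V_j),\qquad (G_j+iV_j)1=0,
\]
and in the constant state $1$ the matrix $V_j$ is distributed as a Gaussian matrix.

Let $\widehat V_j=\left(\begin{smallmatrix}0&V_j\\V_j^\T&0\end{smallmatrix}\right)$. Fix a real, odd, smooth, compactly supported $\varphi$ with $\varphi(t)=t$ for $|t|\le10m$. Let $\widetilde V_j$ be the upper right block of $\varphi(\widehat V_j)$. This clipping is needed because an algorithm can make a few singular values of $V_j$ very large. Define the \emph{annihilator} and \emph{creator}
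\[
\alpha_j^-=\tfrac12(G_j+i\widetilde V_j),\qquad\alpha_j^+=\tfrac12(G_j-i\widetilde V_j).
\]
Their entries are adjoints of each other, and $\alpha_j^-+\alpha_j^+=G_j$.

We use the Daleckii--Krein formula~\cite{Bha}: the derivative of $S\mapsto\psi(S)$ at a symmetric matrix $S$ is, in an eigenbasis of $S$, entrywise multiplication by the divided difference $\psi^{[1]}(t,t')=(\psi(t)-\psi(t'))/(t-t')$. In particular this map is Lipschitz in Frobenius norm, with constant $\sup|\psi'|$. The map $V_j\mapsto\widetilde V_j$ is the gradient of $\frac12\Tr\tilde\varphi(\widehat V_j)$, where $\tilde\varphi'=\varphi$. So its Jacobian $J=J(V_j)$ is symmetric and has bounded norm. Consequently, annihilator entries commute with each other, creator entries commute with each other, and
\begin{equation}\label{eq:ccr}
[\alpha^-_{j,e},\alpha^+_{j,e'}]=[\alpha^-_{j,e},G_{j,e'}]=-[\alpha^+_{j,e},G_{j,e'}]=J_{ee'}/n .
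\end{equation}
Operators with different $j$ commute.

\subsection{Diagrams}

A \emph{position letter} is $G_j$ or $G_j^\T$. A \emph{ladder letter} is $\alpha_j^\pm$ or its transpose. A \emph{momentum letter} is an $n\times n$ block of $\psi(\widehat V_j)$, where $\psi(t)=\int e^{i\tau t}d\nu(\tau)$ and all moments of $|\nu|$ are finite. It has \emph{level} $c$ if $\psi$ vanishes on $[-c,c]$.

A \emph{diagram} $D$ consists of words in these letters (\emph{strings}), cyclic words (\emph{loops}), and an order in which the letters act. Strings and loops are its \emph{components}, and they may be empty. A string $w$ contributes the factor $n^{-1/2}w_{ab}$, with free indices $a,b$. A loop contributes $n^{-1}\Tr w$. We expand these factors in matrix entries and compose the entries in the prescribed order. We write $\|D\Psi\|^2$ for the sum, over the free indices, of the squared norms of the resulting vectors. For example, an empty string has $\|D\Psi\|=\|\Psi\|$. All diagrams below have $O(1)$ letters and components.

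\subsection{Contractions}

The divided difference has the representation $\psi^{[1]}(t,t')=\int\!\int_0^1i\tau e^{iu\tau t}e^{i(1-u)\tau t'}du\,d\nu(\tau)$. Any representation $\psi^{[1]}(t,t')=\int\psi_1(t)\psi_2(t')\,d\mu$ gives
\begin{equation}\label{eq:contr}
[G_{j,ab},\psi(\widehat V_j)_{cd}]=\frac{2i}n\int\Big(\psi_1(\widehat V_j)_{c,a}\,\psi_2(\widehat V_j)_{n+b,d}+\psi_1(\widehat V_j)_{c,n+b}\,\psi_2(\widehat V_j)_{a,d}\Big)d\mu .
\end{equation}
The constants in our estimates are polynomial in finitely many moments of the measures $|\nu|$. They can therefore be integrated against $\mu$, and we treat such integrals as bounded linear combinations.

By Eq.~\eqref{eq:contr}, exchanging a position and a momentum letter that are adjacent in the order produces \emph{contractions}. The two letters are deleted, and each end of one is joined to an end of the other through a new momentum letter. The number of strings is unchanged, and the number of loops changes by some $\ell\in\{1,0,-1\}$. With our normalization the new diagram carries the \emph{weight} $n^{\ell-1}$. Weight $1$ occurs only if the contraction \emph{splits}: the two letters lie in one component, and the letters between them become a new loop, separated from the rest of that component. A contraction between two different loops has weight $n^{-2}$.

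Suppose a function of $(t,t')$ with such a representation vanishes on $[-c,c]^2$. Let $\chi$ be smooth, zero on $[-c+1,c-1]$ and one outside $[-c,c]$. The function is unchanged when multiplied by $\chi(t)+(1-\chi(t))\chi(t')$. So we may choose the representation so that $\psi_1$ or $\psi_2$ always has level $c-1$. This has two consequences.

First, contracting a letter of level $c$ leaves a letter of level $c-1$.

Second, apply the observation to $\varphi^{[1]}-1$. Each commutator in Eq.~\eqref{eq:ccr} equals the \emph{plain contraction} $\delta_{ee'}/n$, which inserts no letters, plus terms containing a letter of level $10m-1$.

Call a diagram a \emph{remainder} if it contains a letter of level $9m$ and at most $3m$ position or ladder letters. Call it \emph{normal} if it has only ladder letters, and all annihilators act before all creators. Repeated exchanges give Wick's rule in the following form.

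\begin{quote}
A diagram with at most $2m$ letters, all of them ladder letters, equals its normal version, plus normal diagrams obtained by one or more plain contractions, plus a bounded combination of remainders. An annihilator can be contracted only with a creator that acts before it.
\end{quote}

The coefficient of a contracted diagram is the product of the weights. It is $1$ if all contractions split, in whichever order they are performed, and is at most $1/n$ otherwise.

\section{Bounds on reachable states}\label{app:bounds}

Fix $1\le T\le n^2$ and $\delta=T/n^2$, so that $1/n\le\sqrt\delta$. A state $\Psi$ is \emph{reachable} if it is obtained from some $\Xi_s$, $0\le s\le T/n$, by an evolution of duration at most $2T$. It satisfies $\|\Psi(G)\|=1$ for every $G$.

Let $\Phi$ act on $L^2(G)$, and let two states follow the same evolution. Fixed unitaries do not change $\ip\Xi{\Phi\Psi}$. Under the Hamiltonian~\eqref{eq:H}, Cauchy--Schwarz gives
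\begin{equation}\label{eq:rate}
\Big|\frac d{dt}\ip\Xi{\Phi\Psi}\Big|\le\frac1{\sqrt n}\Big[\Big(\sum_e\|C_e\Psi\|^2\Big)^{1/2}+\Big(\sum_e\|C_e^*\Xi\|^2\Big)^{1/2}\Big],\qquad C_e=[\Phi,G_{j,e}].
\end{equation}

\subsection{General diagrams}

\begin{lem}\label{lem:attach}
Let $D'$ be obtained from $D$ by closing a string into a loop, or by attaching to an end of a string a letter that acts last. Then $\|D'\Psi\|\lesssim\|D\Psi\|+\delta$ for reachable $\Psi$.
\end{lem}

\begin{proof}
Closing a string takes the inner product with a unit vector. Attaching a letter applies it, or its transpose, to one free index. For a momentum letter this has norm at most $\sup|\psi|$. For a position letter it has norm at most $C$ on the event $\|G_j\|\le C$. Ladder letters are combinations of these. It remains to show that for large $C$, every product $L$ of $O(1)$ entries of letters satisfies
\[
\big\|1_{\|G_j\|>C}\,L\Psi\big\|=O(n^{-q})\qquad\text{for every }q.
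\]
Move the position entries to the right by Eq.~\eqref{eq:contr}, and write every $\psi$ as its Fourier integral. Then $L\Psi$ is an integral of vectors $\phi'=\prod_i(e^{i\tau_i\widehat V_{j_i}})_{c_id_i}\phi$, where $\phi$ is $\Psi$ times a monomial in $G$. The part with some $|\tau_i|>n$ has norm $O(n^{-q})$.

For the other part, let $u,v$ be real unit vectors and $g=n\,u^\T G_jv$. Since $\|\Psi(G)\|=1$, we have $\|e^g\phi\|\le e^{O(n)}$. Shifting the contour in the Fourier representation gives $e^gF(V_j)e^{-g}=F(V_j+2iuv^\T)$ for the entire functions $F$ that occur here. Each conjugated exponential thus has norm at most $e^{2|\tau_i|}$, so $\|e^g\phi'\|\le e^{O(n)}$. There is a net of $e^{O(n)}$ pairs $(u,v)$ such that $\|G_j\|>C$ forces $g>Cn/2$ for one of them. Hence $\|1_{\|G_j\|>C}\,\phi'\|\le e^{O(n)-Cn/2}$.
\end{proof}

\begin{lem}\label{lem:rem}
For $0\le s\le T/n$, the one-letter string $\alpha_j^-$ satisfies $\|\alpha_j^-\Xi_s\|\lesssim\delta$. For reachable $\Psi$, every diagram satisfies $\|D\Psi\|\lesssim1$, and every remainder satisfies $\|D\Psi\|\lesssim\delta$.
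\end{lem}

\begin{proof}
Let $\chi\ge0$ be smooth, zero on $[-3,3]$ and one outside $[-4,4]$. Put $\Phi=\frac1n\Tr\chi(\widehat V_j)^2$. At $s=0$, both $\ip{\Xi_s}{\Phi\Xi_s}^{1/2}$ and $\|\alpha_j^-\Xi_s\|$ are exponentially small in $n$. This follows from the Gaussian norm bound and $\alpha_j^-1=\frac i2(\widetilde V_j-V_j)1$. Next,
\[
e^{-ish}V_je^{ish}=V_j+\tfrac{2s}n\nabla_jh,
\]
where $\nabla_jh$ depends only on the other matrices and $\E\|\nabla_jh\|_F^2=n$. By the Lipschitz property, both quantities change by $O(s/n)$, so both are $O(\delta)$.

The gradient of $\Phi$ in $V_j$ is a block of $\frac4n(\chi\chi')(\widehat V_j)$. Hence $\sum_e|[\Phi,G_{j,e}]|^2\lesssim n^{-3}\Phi$. Eq.~\eqref{eq:rate} gives $\frac d{dt}\ip\Psi{\Phi\Psi}\lesssim n^{-2}\ip\Psi{\Phi\Psi}^{1/2}$, so $\ip\Psi{\Phi\Psi}^{1/2}\lesssim\delta$ for all reachable $\Psi$. A letter of level $4$ has $|\psi|\lesssim\chi$. As a one-letter string it therefore has norm $O(\delta)$ on $\Psi$.

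Expand the ladder letters of $D$, and induct on the number $g$ of position letters. The claim is that $\|D\Psi\|\lesssim1$, and that $\|D\Psi\|\lesssim\delta$ if some letter has level $g+4$. Reorder $D$ so that it can be built by the steps of Lemma~\ref{lem:attach}, starting from empty strings and, if there is one, from that letter. The reordered diagram obeys the claim. Each exchange produces diagrams of weight at most one with $g-1$ position letters and, in the second case, a letter of level $g+3$. These obey the claim by induction. Finally, $9m\ge3m+4$.
\end{proof}

\subsection{Normal diagrams}

A \emph{run} is a string of annihilators. A \emph{core} is a normal string with signs $-+\cdots+-$ and between $3$ and $m$ letters. A \emph{pair} consists of two strings, each a single annihilator. The indices $j$ and the transpositions are arbitrary. Let $\rho_l$ be the supremum of $\|w\Psi\|$ over runs of length $l$ and reachable $\Psi$. Let $\sigma$ be the same supremum over cores and pairs. These are finite by Lemma~\ref{lem:rem}.

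For such $w$, write $\|w\Psi\|^2=\ip\Psi{\Phi_w\Psi}$. The diagram $\Phi_w$ has no strings. By Wick's rule, $\Phi_w=\sum_Dc_DD$ plus remainders, where the $D$ are normal. For a letter $\ell$ of $D$, let $D_\ell$ be the normal diagram obtained by deleting $\ell$, which opens its loop into a string. By Eqs.~\eqref{eq:ccr} and~\eqref{eq:contr}, the matrix $([\Phi_w,G_{j,e}])_e$ is $n^{-3/2}$ times a bounded combination of the $c_DD_\ell$, their transposes, and remainders. Integrating Eq.~\eqref{eq:rate} over time $2T$ gives
\begin{equation}\label{eq:growth}
\sup_\Psi\|w\Psi\|^2\lesssim\sup_s\|w\Xi_s\|^2+\delta\Big(\delta+\max_{D,\ell}\,c_D\sup_\Psi\|D_\ell\Psi\|\Big).
\end{equation}
In particular, Lemma~\ref{lem:rem} gives $\rho_1\lesssim\sqrt\delta$.

\begin{lem}\label{lem:normal}
Let $D$ be normal with at most $2m$ letters, and let $\Psi$ be reachable.
\begin{enumerate}
\item[(a)] If $D$ contains the run $w$ as consecutive letters, then $\|D\Psi\|\lesssim\|w\Psi\|+\delta$.
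\item[(b)] If $D$ contains an annihilator or a nonempty loop, then $\|D\Psi\|\lesssim\sqrt\delta$.
\item[(c)] $\|D\Psi\|\lesssim\sigma+\delta$ in each of the following cases:
\begin{enumerate}
\item[(c1)] two different components contain annihilators;
\item[(c2)] $D$ contains a core as consecutive letters;
\item[(c3)] $D$ contains an annihilator, and some loop contains a creator.
\end{enumerate}
\end{enumerate}
\end{lem}

\begin{proof}
For (a), (c1) and (c2), let the \emph{seed} $w$ be the run, the pair of annihilators, or the core, respectively. Starting from $w$ and empty strings, attach the other letters one at a time and close the loops. The result $\widetilde D$ differs from $D$ only in its order, and $\|\widetilde D\Psi\|\lesssim\|w\Psi\|+\delta$ by Lemma~\ref{lem:attach}. By Wick's rule and Lemma~\ref{lem:rem}, it remains to bound the contracted diagrams, which have fewer letters. We induct on the number of letters. The annihilators of the seed act before all creators, so they are never contracted.

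In (a), every contracted diagram still contains $w$, possibly read backwards, and induction applies. Since $\rho_1\lesssim\sqrt\delta$, this also proves (b) when there is an annihilator.

In (c1) and (c2), the terms with coefficient at most $1/n$ therefore contribute $O(\sqrt\delta/n)=O(\delta)$. So assume that all contractions split. In (c1) the two annihilators stay in different components, and induction applies. In (c2), if no creator of the core is contracted, the core survives and induction applies. Otherwise one of its creators is contracted with a letter outside it. This puts the two ends of the core in different components, and (c1) applies.

Finally, suppose that a loop contains a creator. Let $D'$ be $D$ with this creator deleted. Creators commute and act last, so $D=n^{-1/2}\sum_e\alpha^+_{j,e}D'_e$, with the new string suitably oriented. By Eq.~\eqref{eq:ccr} and Cauchy--Schwarz,
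\begin{align*}
\|D\Psi\|^2&=\frac1n\sum_{e,e'}\ip{\alpha^-_{j,e'}D'_e\Psi}{\alpha^-_{j,e}D'_{e'}\Psi}+\frac1{n^2}\sum_{e,e'}\ip{D'_e\Psi}{J_{ee'}D'_{e'}\Psi}\\
&\le\|D''\Psi\|^2+O(n^{-2})\|D'\Psi\|^2 .
\end{align*}
Here $D''$ is $D'$ together with a new one-letter string $\alpha_j^-$ that acts last. Apply Wick's rule to $D''$. Contractions of the new letter have weight at most $1/n$. They keep all annihilators of $D$, as does $D'$. The normal version of $D''$ contains an annihilator, so $\|D\Psi\|\lesssim\sqrt\delta+1/n$, which completes (b). In case (c3) it satisfies (c1), so $\|D\Psi\|\lesssim\sigma+\delta+\sqrt\delta/n$.
\end{proof}

\begin{lem}\label{lem:runs}
We have $\sigma\lesssim\delta$, and $\rho_l\lesssim\delta^{1-2^{-l}}$ for $1\le l\le k-1$.
\end{lem}

\begin{proof}
We use Eq.~\eqref{eq:growth}. Its first term is $O(\delta^2)$, by Lemma~\ref{lem:normal}(a) applied to one annihilator, and Lemma~\ref{lem:rem}.

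For a pair, $\Phi_w$ is normal and consists of two loops with signs $+-$. Every $D_\ell$ keeps one of them, so (c3) applies.

For a core with signs $-(+)^a-$, the diagram $\Phi_w$ is a loop with signs $-(+)^a-+(-)^a+$. Only the inner creators of $w$ and the inner annihilators of $w^*$ can be contracted. There are three kinds of terms.
\begin{itemize}
\item The uncontracted loop has three blocks of creators, and hence contains three cores. No letter lies in all three, so every $D_\ell$ satisfies (c2).
\item In a term with $c_D\le1/n$, every $D_\ell$ keeps an end letter of $w$. By (b), $c_D\|D_\ell\Psi\|\lesssim\delta$.
\item In a contracted term with $c_D=1$, the two junctions of $w$ and $w^*$ lie in different loops. Each junction consists of an annihilator and a creator. Every $D_\ell$ keeps one of these loops, so (c3) applies.
\end{itemize}
Thus $\sigma^2\lesssim\delta(\sigma+\delta)$, which gives $\sigma\lesssim\delta$.

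For a run of length $l\ge2$, $\Phi_w$ is the normal loop $(+)^l(-)^l$. Deleting a creator or an end of the run leaves a run of length $l-1$. Deleting an inner annihilator leaves a core of length $l+2\le k+1\le m$. Hence $\rho_l^2\lesssim\delta(\rho_{l-1}+\delta)$, and the claim follows from $\rho_1\lesssim\sqrt\delta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{app:B}

Expand $h=\Tr\prod_j(\alpha_j^-+\alpha_j^+)$, and let $B$ be the sum of the terms with at least $k$ annihilators. Taking the adjoint reverses all signs. Since $m=2k-1$, we get $B+B^*=h$. Every term of $B$ contains an annihilator, which commutes with its other factors. So $\|B1\|$ is exponentially small in $n$.

\emph{Part (a).} We compute $[B,G_{j,e}]$ by Eq.~\eqref{eq:ccr}. Two terms of $B$ that differ only in the $j$th sign give opposite contributions. What remains is
\[
[B,G_{j,e}]=\frac1n\sum_{e'}J_{ee'}(K^\T)_{e'},
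\]
where $K$ is the sum of the products $\alpha^\pm_{j+1}\cdots\alpha^\pm_m\alpha^\pm_1\cdots\alpha^\pm_{j-1}$ with exactly $k-1$ annihilators and $k-1$ creators. The entries of $K$ are self-adjoint and commute with those of $J$, so $[B,G_{j,e}]$ is self-adjoint. In each product, either the annihilators form a run of length $k-1$, or there is a core. By Lemmas~\ref{lem:normal} and~\ref{lem:runs}, every reachable $\Psi'$ satisfies
\[
\Big(\sum_e\|[B,G_{j,e}]\Psi'\|^2\Big)^{1/2}\lesssim n^{-1/2}(\rho_{k-1}+\sigma+\delta)\lesssim n^{-1/2}\delta^{1-2^{1-k}}.
\]
Now apply to both $\Psi$ and $\Xi$ the inverse of the evolution that produced $\Psi$. All intermediate states are reachable, and $\Psi$ returns to $\Xi_0$. Eq.~\eqref{eq:rate} gives
\[
|\ip\Xi{B\Psi}|\lesssim\|B1\|+\frac Tn\,\delta^{1-2^{1-k}}\lesssim n\delta^{1/\beta}.
\]

\emph{Part (b).} Each of $B$ and $h$ is $n$ times a sum of loops of ladder letters. Their commutator consists of contractions between two different loops, and these have weight $n^{-2}$. By Wick's rule, $[B,h]$ is a scalar $c_0$ plus a bounded combination of remainders and of normal diagrams with a nonempty loop. Lemmas~\ref{lem:rem} and~\ref{lem:normal}(b) give
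\[
\|([B,h]-c_0)\Xi_s\|\lesssim\sqrt\delta\qquad(0\le s\le T/n).
\]
At $s=0$ we have $\ip1{[B,h]1}=\E h^2-2\re\ip h{B1}=1+O(\delta)$. Hence $c_0=1+O(\sqrt\delta)$. Finally,
\[
e^{-ish}B\,\Xi_s=B\,\Xi_0+i\int_0^se^{-is'h}[B,h]\,\Xi_{s'}\,ds'=is\,\Xi_0+O(1+s\sqrt\delta),
\]
where the error is measured in norm. This proves (b). \qed

\end{document}
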